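# Rounding a near optimum solution of a convex QP to an exact one in nearly matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex quadratic program with $m$ constraints in $n$ variables and a finite optimum, let $\gamma$ be the smallest positive amount by which the minimum over a face exceeds the optimum value. Fix an attainable exponent $\omega>2$ for matrix multiplication. From a feasible solution whose objective error is less than $\gamma$, we compute an exact optimum solution in an expected number of $O((m+n)n^{\omega-1}\log 2n)$ operations. The operations are real arithmetic, comparisons, square roots and standard normal samples. The method needs no dual solution, nondegeneracy assumption or knowledge of $\gamma$, and its bound does not depend on the size or conditioning of the data. For integer data and the smaller error $2^{-2L}$ of Mizuno and Murty, with $L$ the encoding length of the optimality conditions, we give a deterministic method using $O((m+n)n^{\omega-1})$ rational operations.

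**Key Words:** Convex quadratic programming, exact solution, purification, fast matrix multiplication, randomized algorithm.

## 1 Introduction

A feasible solution of a linear program (LP) that is better than every nonoptimal vertex can be made optimal by moving to smaller and smaller faces without increasing the objective. With $n$ variables and $O(n)$ constraints, ordinary pivoting does this in $O(n^3)$ operations. Beling and Megiddo [3] used fast matrix multiplication to reduce the count to $O(n^{2.529})$. Van den Brand [6] obtained the same bound from a general data structure that performs a pivot step in $O(n^{1.529})$ operations.

Mizuno and Murty [15] extended the passage from a near optimum to an exact solution to convex quadratic programs (CQP). They repeatedly minimize the objective on the affine hull of the current face and move toward the minimizer until a new constraint becomes tight. They assume an objective error below $2^{-2L}$, where $L$ is the size of the problem. Their argument rests on this error being below the *face gap* $\gamma$, the smallest positive amount by which the minimum over a face exceeds the optimum value. Other rounding procedures [11, 13, 17] and basis identification procedures [4] start from a primal and dual pair.

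The method of [15] may solve on the order of $n$ linear systems, each determined by the outcome of the preceding one. Updating a factorization costs $O(n^2)$ per step. The bound per step for the data structure in [6] would be $n^{1.5}$ even if matrices could be multiplied in quadratic time. These implementations therefore do not give a total below $n^{2.5}$, whereas a single linear system costs $O(n^\omega)$ with $\omega<2.372$ [1]. Interior point methods for LP now run in about $n^\omega$ operations [12], but with a further factor that grows with the accuracy and the size of the data.

In this note we show that, up to a logarithmic factor, the whole rounding process obeys the bound known for one dense elimination. Let $m$ be the total number of constraints. For real data and any feasible solution with error below $\gamma$, we find an exact optimum solution in $O((m+n)n^{\omega-1}\log 2n)$ expected operations (Theorem 1). Here square roots and normal samples count as operations. For $m=O(n)$ the bound is $O(n^{2.372})$. We know of no earlier bound below $n^{2.5}$ for CQP under this hypothesis. The hypothesis is at a natural limit, since allowing an error equal to $\gamma$ would include the solution of arbitrary systems of linear inequalities. For integer data and error below $2^{-2L}$, with $L$ the length of the optimality conditions, a simpler deterministic method takes $O((m+n)n^{\omega-1})$ rational operations on numbers of polynomial length (Theorem 2).

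The difficulty peculiar to CQP is that the minimizer on the affine hull changes with each new constraint, so the search directions cannot be prepared in a block. Our main idea is to avoid computing these minimizers. We move instead toward random points distributed symmetrically about the unknown minimizer, and such points can be prepared in blocks. If the minimizer is infeasible, so is the random point with probability at least one half. These moves may increase the objective, and a preliminary stage of random line searches makes room for the increase.

Several ingredients come from elsewhere. Our block recursions follow the pattern of Bunch and Hopcroft [8]. Gaussian walks that keep tight constraints tight were used by Lovett and Meka [14]. Anand and Chen [2], building on [7], sample nearly isotropic directions in a shrinking subspace at the amortized cost that we need, up to logarithmic factors. Our Proposition 3 is an exactly Gaussian counterpart of their sampler, proved by a conditioning argument of the kind used in [5]. Linear convergence of random line search is known [16], and the threshold test in Theorem 2 is a primal version of those in [13, 17].

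## 2 The algorithm

The problem to be solved is

$$
\begin{array}{lll}
P & \text{Minimize} & q(x)=\tfrac12x^TQx+c^Tx\\
&\text{subject to}& a_i^Tx=b_i,\quad i\in I,\\
&& a_i^Tx\ge b_i,\quad i\in J,
\end{array}
$$

with $Q$ symmetric positive semidefinite of order $n$ and $m=|I|+|J|\ge1$. Let $A$ have the rows $a_i^T$, let $A_S$ consist of the rows in $S$, and put $s_i(x)=a_i^Tx-b_i$. Constraint $i$ is *tight* at $x$ if $s_i(x)=0$. Norms are Euclidean.

We assume that the optimum value $v^*$ is finite. For $S\subseteq J$, let $P(S)$ be the problem in which the constraints in $S$ are made equations, and let $v(S)$ be its optimum value. This value is $\infty$ if $P(S)$ is infeasible, and is attained otherwise [9]. The face gap is

$$
\gamma=\min\{v(S)-v^*: S\subseteq J,\ v(S)>v^*\},
$$

with $\min\emptyset=\infty$. We are given a feasible $x^1$ with

$$
q(x^1)-v^*<\gamma. \tag{1}
$$

Fix $\omega\in(2,3]$ such that a recursive bilinear algorithm with rational coefficients multiplies matrices of order $k$ in $O(k^\omega)$ operations. We use the following standard consequences [8, 10]. For an $r\times k$ matrix, $O((r+k)k^{\omega-1})$ operations suffice to find row, column and kernel bases, to solve a consistent system, or to multiply by a $k\times k$ matrix. Inversion and Cholesky factorization in order $k$ take $O(k^\omega)$ operations. On rational input, all of these except Cholesky factorization use only rational numbers of polynomial length. We write

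$$
U=(m+n)n^{\omega-1}.
$$

### Procedure for Removing the Directions of Zero Curvature

If $Qz=0$ and $Az=0$, then $c^Tz=0$ because $v^*$ is finite. Adding such a $z$ to a point changes neither the objective nor the slacks. Choose a column basis of the matrix obtained by stacking $Q$ on $A$. Every point differs by such a $z$ from a point supported on this basis. We replace $x^1$ accordingly and delete the other variables, which preserves every $v(S)$. Since $z^TQz=0$ implies $Qz=0$, the resulting problem satisfies

$$
\ker Q\cap\ker A=\{0\}. \tag{2}
$$

Let the columns $z_1,\dots,z_k$ of $Z$ be a basis of $\ker Q\cap\ker A_I$. If $k=0$, put $H=\emptyset$. Otherwise start at $x=x^1$ and call the following routine, which moves $x$ and returns a set $H\subseteq J$. We keep the slacks of $x$ up to date and store $AZ$ along with $Z$.

*Eliminate*$(Z)$.

1. If $Z$ is a single column $z$, choose its sign so that $c^Tz\le0$ and $a_i^Tz<0$ for some $i\in J$. Move $x$ along $z$ as far as feasibility permits. Return one index $i$ that is now tight and has $a_i^Tz<0$.
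2. Otherwise split $Z=(Z_1,Z_2)$ into nearly equal parts and let $H_1=\textit{Eliminate}(Z_1)$. Put
$$
Z_2'=Z_2-Z_1(A_{H_1}Z_1)^{-1}A_{H_1}Z_2,
$$
let $H_2=\textit{Eliminate}(Z_2')$, and return $H_1\cup H_2$.

In Step 1 we have $q(x+tz)=q(x)+tc^Tz$. If $c^Tz\ne0$, the descending direction must meet a constraint because $v^*$ is finite. If $c^Tz=0$, one of the two signs works by (2). So Step 1 is well defined and does not increase $q$.

By induction, a call moves $x$ within $x+\operatorname{range}Z$ and returns a set $H$ of tight constraints with $A_HZ$ square and nonsingular. Indeed, $A_{H_1}Z_2'=0$. Hence the second call keeps $H_1$ tight, and $A_H(Z_1,Z_2')$ is block triangular with nonsingular diagonal blocks.

Apart from its two recursive calls, a call with $k$ columns costs $O((m+n)k^{\omega-1})$. Since $\omega>2$, the costs of successive levels decrease geometrically, and the total is $O(U)$.

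For rational input the numbers stay short. Let $i_1,i_2,\dots$ be the indices in the order found. Each matrix $(a_{i_s}^Tz_t)_{s,t\le\ell}$ is nonsingular, because passing to the vectors used in Step 1 makes it triangular with nonzero diagonal. Up to sign, each column that occurs is some $z_j$ plus the unique combination of $z_1,\dots,z_\ell$, for some $\ell<j$, that makes it orthogonal to $a_{i_1},\dots,a_{i_\ell}$. Each iterate is the unique point of $x^1+\operatorname{span}(z_1,\dots,z_\ell)$ at which $i_1,\dots,i_\ell$ are tight, for some $\ell$. Cramer's rule bounds the lengths of all these vectors by a polynomial.

At the end, $v(H)\le q(x)<v^*+\gamma$, so $v(H)=v^*$. Every face of $P(H)$ is a face of $P$, so the face gap of $P(H)$ is at least $\gamma$. As $A_HZ$ is nonsingular, $Q$ is positive definite on $\ker A_{I\cup H}$. We transfer $H$ from $J$ to $I$ and obtain the following result.

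**Proposition 1** *Under (1), $O(U)$ rational operations reduce $P$ to the case in which $Q$ is positive definite on $\ker A_I$. The reduction preserves $v^*$, does not decrease $\gamma$, and does not increase the objective value of the given point. For rational input it uses numbers of polynomial length.*

The reduced problem has a unique optimum solution $x^*$. If $i\in J$ is tight at a feasible $x$ with $q(x)<v^*+\gamma$, then $v(\{i\})=v^*$, and this value can be attained only at $x^*$. This proves the next statement.

**Proposition 2** *In the reduced problem, a constraint that is tight at some feasible $x$ with $q(x)<v^*+\gamma$ is tight at $x^*$.*

### Procedure for Sampling in a Shrinking Subspace

Let $F$ be a matrix with $e$ columns and at most $m$ rows, and let $W$ index linearly independent rows of $F$. Consider a process that works in steps. At each step it receives a vector $u\in\ker F_W$ together with $Fu$. It may then add one index to $W$, keeping the rows independent. Its decisions are functions of the vectors received so far.

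We want each $u$, conditionally on all earlier ones, to be standard normal in the current $\ker F_W$. Events of probability zero are disregarded. The following routine takes a matrix $G$ whose $k\le e$ columns lie in $\ker F_W$, stored together with $FG$.

*Supply*$(G)$.

1. If $k=1$, deliver the column and its product with $F$, let the process take its step, and return.
2. Otherwise split $G=(G_1,G_2)$ into $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$ columns, and call *Supply*$(G_1)$. Let $H$ be the set of indices added during this call, and let $h_1=|H|$.
3. If $h_1\ge k_2$, return. Otherwise compute from $F_HG_2$, by a fixed rule, a matrix $V$ whose columns are an orthonormal basis of $\ker(F_HG_2)$. Call *Supply*$(G_2V)$.

To start, draw an $e\times e$ matrix of independent standard normal entries, project its columns orthogonally onto $\ker F_W$, and call *Supply* on the result. Whenever this outer call ends, start another with a fresh matrix.

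We claim the following. Suppose that, conditionally on the vectors delivered before a call, the columns of $G$ are independent and standard normal in $N=\ker F_W$. Then all vectors delivered during the call have the required conditional distribution.

We use induction on $k$. The case $k=1$ is clear, and the induction hypothesis covers the call in Step 2. Now condition on $G_1$ as well. This fixes everything delivered so far, and hence $H$, without changing the distribution of $G_2$. Put $N'=N\cap\ker F_H$. Write $G_2=G'+G''$, where the columns of $G'$ lie in $N'$ and those of $G''$ lie in the orthogonal complement of $N'$ in $N$. The matrices $G'$ and $G''$ are independent.

The complement has dimension $h_1$, and $F_H$ is injective on it. Hence $F_HG_2=F_HG''$ has rank $h_1$, the matrix $V$ has $k_2-h_1$ columns, and $G''V=0$. Moreover, $V$ is a function of $G''$ and so is independent of $G'$. By rotational invariance, $G_2V=G'V$ has independent standard normal columns in $N'$. This conditional distribution depends on $G_1$ only through the delivered vectors. The induction hypothesis therefore applies to the call in Step 3, and the claim follows.

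Next we count the columns lost in Step 3. A call with $k\le2^\ell$ columns, during which $h$ indices are added, delivers at least $k-\ell h$ vectors. This is clear for $k=1$. For $k>1$, induction gives at least

$$
\bigl(k_1-(\ell-1)h_1\bigr)+\bigl(k_2-h_1-(\ell-1)(h-h_1)\bigr)\ge k-\ell h
$$

vectors. The estimate also holds if the second call is skipped, since the second term is then nonpositive. At most $e$ indices are ever added. Thus $T$ vectors require at most $T/e+\lceil\log_2e\rceil+1$ outer calls.

In Step 3, $F_HG_2$ is part of the stored matrix $FG$. We obtain $V$ from a kernel basis and the Cholesky factor of its Gram matrix. Forming $V$, $G_2V$ and $(FG_2)V$ costs $O((m+e)k^{\omega-1})$. Summing over the levels as before, an outer call costs $O((m+e)e^{\omega-1})$, including its preparation. We have proved the following.

**Proposition 3** *The process can be supplied with $T$ vectors, each conditionally standard normal in the current $\ker F_W$, in $O\bigl((m+e)e^{\omega-2}(T+e\log2e)\bigr)$ operations.*

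### Strategy for Rounding a Solution Whose Error Is Below the Face Gap

Apply Proposition 1 and let $d=\dim\ker A_I$. If $d=0$, the current point is optimal. Otherwise let $x^0$ minimize $q$ subject to $A_Ix=b_I$. Let the columns of $Y$ be a basis of $\ker A_I$, and factor $Y^TQY=C^TC$. The substitution $x=x^0+YC^{-1}y$ gives $q(x)=q(x^0)+\frac12\|y\|^2$. So in $O(U)$ operations we reach the problem

$$
\text{Minimize }\tfrac12\|y\|^2\quad\text{subject to }a_i^Ty\ge b_i,\ i\in J,\qquad y\in\mathbb R^d.
$$

Until Theorem 1, the symbols $A,a_i,b_i$ refer to these transformed constraints. Let $y^*$ be the optimum solution.

We maintain a feasible point $y$, its slacks, and a set $W\subseteq J$ of linearly independent constraints tight at $y$. Initially $y$ is the image of the given point and $W=\emptyset$. Define

$$
M(W)=\{w:A_Ww=b_W\},\qquad N(W)=\ker A_W,
$$

and let $p(W)$ be the point of least norm in $M(W)$. Since $p(W)$ is orthogonal to $N(W)$,

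$$
\|w\|^2=\|p(W)\|^2+\|w-p(W)\|^2\qquad\text{for }w\in M(W). \tag{3}
$$

A *move toward* a target $y'\in M(W)$ is made as follows. If $y'$ is feasible, replace $y$ by $y'$. Otherwise replace $y$ by the last feasible point of the segment from $y$ to $y'$, and add to $W$ one constraint that is tight there and violated by $y'$. We then call the move *blocked*. A blocked move may have length zero. The new row is not orthogonal to the direction of the segment, which lies in the old $N(W)$, so the rows in $W$ stay independent. Hence at most $d$ moves are blocked. Given the slacks of the target, a move costs $O(m+d)$ operations.

The algorithm repeats the following round, in which $k=\lceil40d\ln(3240d^2)\rceil$.

*Stage 1.* Put $R=\|y\|$. Take $8(k+d)$ steps, using Proposition 3 with $F=A$. On receiving $u$, move toward

$$
y'=y-\frac{y^Tu}{\|u\|^2}\,u,
$$

where $y'=y$ if $u=0$.

*Stage 2.* Let $y_0,W_0$ be the current point and set. Compute $p_0=p(W_0)$ and $r_0=\|y_0-p_0\|$. If $r_0=0$, go to Stage 3. Otherwise take $16(d+1)$ steps, using Proposition 3 with the matrix $F$ whose rows are

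$$
f_i^T=(r_0a_i^T,\ a_i^Tp_0-b_i),\qquad i\in J.
$$

On receiving $u=(z,t)\in\mathbb R^d\times\mathbb R$, form

$$
y'=p_0+r_0z/t.
$$

Move toward $y'$ if $\|y'\|\le R$, and otherwise do nothing.

*Stage 3.* Compute $p(W)$ and move toward it. If the move is not blocked, stop and return $y$.

In Stage 2 the rows $f_i$, $i\in W$, are independent because the $a_i$ are. We shall see that $t\neq0$ with probability one. Also $a_i^Ty'-b_i=f_i^Tu/t$, so $y'\in M(W)$ and its slacks are available from $Fu$. In Stage 1 the slacks of the target are available from $Au$. By Proposition 3, a round costs $O(U\log2n)$ operations.

We first check the output. All points visited in a round have norm at most $R$. So no iterate is worse than the initial point, and Proposition 2 gives, at all times,

$$
y^*\in M(W),\qquad \|p(W)\|\le\|y^*\|. \tag{4}
$$

If $p(W)$ is feasible, it therefore equals $y^*$. By (4), it then remains equal to $y^*$ as $W$ grows. In particular the returned point is $y^*$. Every round except the last ends with a blocked move, so there are at most $d+1$ rounds.

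It remains to show that each round is the last with probability at least $1/2$. We use two elementary facts. First, let $\eta$ be a standard normal scalar and let $\xi$ be standard normal in a space of dimension at most $d$. Then $\Pr(\eta^2<1/4)<0.4$ and $\Pr(\|\xi\|^2>10d)\le0.1$. Whether or not they are independent,

$$
\Pr\bigl(\|\xi\|^2\le40d\,\eta^2\bigr)\ge\tfrac12. \tag{5}
$$

Second, suppose each of a sequence of trials succeeds with conditional probability at least $\pi$. The expected waiting time for $j$ successes is at most $j/\pi$. By Markov's inequality, $4j/\pi$ trials contain $j$ successes with probability at least $3/4$.

Consider Stage 1, and put $r=\|y-p(W)\|$. In this stage $\|y\|$ never increases and $\|p(W)\|$ never decreases. By (3), $r$ never increases. Call a step *good* if

$$
(y^Tu)^2\ge\frac{r^2\|u\|^2}{40d}.
$$

We have $y^Tu=(y-p(W))^Tu$ with $y-p(W)\in N(W)$. So $y^Tu$ is conditionally normal with mean zero and variance $r^2$, and by (5) a step is good with conditional probability at least $1/2$. A good step that is not blocked lowers both $\|y\|^2$ and $r^2$ by at least $r^2/(40d)$.

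With probability at least $3/4$ there are $k+d$ good steps, and then at least $k$ of them are not blocked. Let $\bar r$ be the value of $r$ just before the first of these. That step alone gives

$$
R^2-\|y_0\|^2\ge\frac{\bar r^2}{40d},
$$

while the $k$ steps together give

$$
r_0^2\le\bar r^2\exp\Bigl(-\frac{k}{40d}\Bigr)\le\frac{\bar r^2}{3240d^2}.
$$

Since $\|p_0\|\le\|y_0\|$, we obtain the following.

**Proposition 4** *With probability at least $3/4$, Stage 1 ends with*

$$
\|p_0\|^2+81d\,r_0^2\le R^2. \tag{6}
$$

Now assume (6). If $r_0=0$, then $p(W)=y_0$ is feasible, so suppose that $r_0>0$. Consider a step of Stage 2, conditionally on its past. Write $p=p(W)$ and $\delta=(p-p_0)/r_0$. Both $p$ and $p_0$ are orthogonal to $N(W)$, and hence so is $\delta$. By (3) applied to $W_0$, and by (4),

$$
\|p_0\|^2+r_0^2\|\delta\|^2=\|p\|^2\le\|y^*\|^2\le\|y_0\|^2=\|p_0\|^2+r_0^2.
$$

Thus $\|\delta\|\le1$, however many constraints have been added.

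Because $b_W=A_Wp$, the equations $F_W(z,t)=0$ are equivalent to $A_W(z-t\delta)=0$. So $\ker F_W$ is the orthogonal sum of $N(W)\times\{0\}$ and the line through $(\delta,1)$. With $\sigma=(1+\|\delta\|^2)^{1/2}$, the vector received has the form

$$
u=(\xi,0)+\frac{\eta}{\sigma}(\delta,1),
$$

where $\xi$ is standard normal in $N(W)$ and $\eta$ is an independent standard normal scalar. In particular $t\ne0$ with probability one, and the target is

$$
y'=p+r_0\sigma\,\xi/\eta. \tag{7}
$$

It is symmetrically distributed about $p$, although $p$ has not been computed.

Let $E$ be the event in (5). On $E$, relations (3), (6) and (7) give

$$
\|y'\|^2=\|p_0\|^2+r_0^2\Bigl(\|\delta\|^2+\sigma^2\frac{\|\xi\|^2}{\eta^2}\Bigr)\le\|p_0\|^2+(1+80d)r_0^2\le R^2,
$$

so the move is made. Suppose that $p$ violates some constraint $i$. Replacing $\xi$ by $-\xi$ preserves both the distribution and $E$. Hence, with probability at least $1/4$, the event $E$ occurs and $a_i^T\xi/\eta\le0$. In that case $a_i^Ty'\le a_i^Tp<b_i$, and the move is blocked.

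Call a step of Stage 2 a success if $p(W)$ is feasible at its start or if it makes a blocked move. Each step succeeds with conditional probability at least $1/4$. So with probability at least $3/4$ there are $d+1$ successes. They cannot all be blocked moves. Hence $p(W)$ is feasible at some step, and it equals $y^*$ from then on. This proves the following.

**Proposition 5** *If (6) holds, then with conditional probability at least $3/4$, Stage 2 ends with $p(W)=y^*$.*

By Propositions 4 and 5, a round is the last with probability at least $9/16$, whatever happened before it. The expected number of rounds is less than two. Returning to the original variables gives our main result.

**Theorem 1** *Let $P$ have real data and a finite optimum value, and let $x^1$ be a feasible solution with $q(x^1)-v^*<\gamma$. Given only $P$ and $x^1$, the algorithm returns an exact optimum solution with probability one. The expected number of arithmetic operations, comparisons, square roots and standard normal samples is $O((m+n)n^{\omega-1}\log2n)$.*

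To see the role of the strict inequality, take any system $Bz\ge g$ and consider

$$
\text{Minimize }-t\quad\text{subject to }Bz\ge tg,\quad0\le t\le1.
$$

A face containing a point $(z,t)$ with $t>0$ also contains $(z/t,1)$. So every nonempty face has minimum $0$ or $-1$. If $Bz\ge g$ is solvable, then $v^*=-1$ and $\gamma=1$. If it is not, then $v^*=0$. In both cases the origin is feasible with error at most $\gamma$. A method that accepted equality in (1) would therefore solve an arbitrary system of linear inequalities with no starting information.

### Strategy for Rounding Deterministically When the Data Are Integers

We return to the original notation and suppose that $Q,A,b,c$ are integral. Let $D\ge1$ be a known integer bound on the absolute values of the subdeterminants of

$$
K=\begin{pmatrix}Q&A^T\\A&0\end{pmatrix}.
$$

Suppose that $x^1$ is rational and feasible, with

$$
q(x^1)-v^*<\frac1{8D^2}. \tag{8}
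$$

One valid choice is $D=\prod_{i,j}(1+|K_{ij}|)$, which takes $O((m+n)n)$ operations to compute. Let $L$ be the encoding length of the optimality conditions, of which we use only that

$$
L\ge\sum_{i,j}\bigl(1+\log_2(1+|K_{ij}|)\bigr).
$$

Then $2^L\ge16D$ for this choice, so an error below $2^{-2L}$ implies (8).

No encoding is specified in [15]. Ours counts $A$ twice, and some such convention is needed for the inequality $\gamma\ge2^{-2L}$ used there. For example, minimizing $\frac12\|x\|^2$ subject to $x_1+\kappa x_2=1$ and $x_1\ge0$ gives $\gamma=1/(2\kappa^2(\kappa^2+1))$.

We first bound denominators in the usual way. Take an optimum solution of a feasible problem $P(S)$, and let $B$ be the set of all constraints tight there. The system

$$
Qx+c=A_B^T\lambda,\qquad A_Bx=b_B,\qquad s_i(x)\ge0\ \ (i\notin B),\qquad\lambda_i\ge0\ \ (i\in B\setminus(I\cup S))
$$

is solvable, and each of its solutions is an optimum solution of $P(S)$ with multipliers. Up to signs, its matrix is a submatrix of $K$ with unit rows appended. Cramer's rule, applied to a minimal face of the solution set, gives a solution $(x,\lambda)$ whose entries have a common denominator at most $D$. At this solution $v(S)=\frac12(c^Tx+b_B^T\lambda)$. Comparing two such values gives the following.

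**Proposition 6** *Every feasible $P(S)$ has an optimum solution and multipliers with a common denominator at most $D$. Consequently $\gamma\ge1/(2D^2)$.*

Thus (8) implies (1), and we may apply Proposition 1. That reduction only deletes variables and turns inequalities into equations, so $D$ remains valid. Let $x$ be the resulting point, and put $\varepsilon=q(x)-v^*$. Then $\varepsilon<1/(8D^2)\le\gamma/4$. In the reduced problem define

$$
T=\{i\in J:s_i(x)\le1/(2D)\}.
$$

By Proposition 6, each positive slack at $x^*$ is at least $1/D$. Also $x^*$ has multipliers $\lambda$, taken to be zero outside its tight set, whose positive entries are at least $1/D$. For $x(t)=x^*+t(x-x^*)$ the optimality conditions give

$$
q(x(t))-v^*=t\sum_{i\in J}\lambda_is_i(x)+\frac{t^2}{2}(x-x^*)^TQ(x-x^*). \tag{9}
$$

All terms on the right are nonnegative for $t\ge0$. Taking $t=1$, we see that $i\in J$ and $\lambda_i>0$ imply $s_i(x)\le D\varepsilon<1/(2D)$. So $T$ contains every inequality with a positive multiplier.

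By (9), $q(x(t))-v^*\le4\varepsilon<\gamma$ for $0\le t\le2$. The constraints tight at $x^*$ hold at $x(t)$ for every $t\ge0$. No other constraint can become tight for $t\le2$, because at the first such $t$ the point $x(t)$ would be feasible and would contradict Proposition 2. Hence $s_i(x^*)>0$ implies

$$
2s_i(x)-s_i(x^*)=s_i(x(2))>0,
$$

and so $s_i(x)>1/(2D)$. Therefore every constraint in $T$ is tight at $x^*$.

These two properties of $T$ show that $x^*$ minimizes $q$ subject only to the equations $a_i^Tx=b_i$, $i\in I\cup T$. The minimizer is unique, since $Q$ is positive definite on $\ker A_I$. After choosing a row basis, we obtain it from one linear system of order at most $2n$. We have proved the following.

**Theorem 2** *Let $P$ have integer data and a finite optimum value. Let $x^1$ be a rational feasible solution satisfying (8), for which an error below $2^{-2L}$ suffices with $L$ and $D$ as above. Then an exact optimum solution can be found deterministically in $O((m+n)n^{\omega-1})$ rational operations and comparisons, on numbers whose length is polynomial in that of $P$, $D$ and $x^1$.*

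For an LP, the first procedure leaves $\ker A_I=\{0\}$. It then finishes the problem under (1) alone, as a block form of the classical passage to a vertex. For a general CQP, Theorem 1 counts operations on real numbers and makes no claim about bit complexity. We do not know whether its bound can be attained deterministically under (1).
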